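# The Price of Tree Structure in Mutual Information Estimation: A Tight Quasi-Polynomial Gap and Applications

Claude

*Autonomous unpublished manuscript*

***Abstract*— Histogram estimates of mutual information can use any partition whose bins are Cartesian products, but the known constructions are all trees. This work determines what that restriction costs. By a classical simulation, a tree with $m^{O(\log m)}$ cells retains as much information as any partition with $m$ occupied product bins. We prove that this is optimal up to the constant in the exponent. There is a density on the unit square whose mutual information, at least $0.9\log m$, is retained entirely by $m$ equiprobable product bins, while every tree needs $m^{\Omega(\log m)}$ cells to retain any fixed fraction of it. Three applications follow: a quasi-polynomial gap in sample size between histogram estimates, a superpolynomial gap for partitions without empty cells, and the exact order $\log^2 m$ of the randomized communication complexity of the clique versus independent set problem.**

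***Index Terms*— Mutual information, histogram-based estimation, data-dependent partitions, tree-structured partitions, approximation error, communication complexity.**

## I. Introduction

MUTUAL information (MI) is the divergence between a joint distribution and the product of its marginals. A histogram estimate evaluates this divergence on a finite partition. The sample size limits how many cells can be occupied, so the quality of the estimate depends on how much information that many cells can retain.

Darbellay and Vajda [2] observed that partitions which are not grids can use their cells more efficiently. Silva and Narayanan [1] gave a general consistency theory for this idea. Their only geometric requirement is that each bin be the product of a set of $X$-values and a set of $Y$-values. Both of their examples, Gessaman's blocks [3] and median splits, are built by recursive splitting. The same holds for later constructions, including pruned trees [4], optimized grids [5] and adaptive histograms [6]. The closing discussion of [1] sets the goal of approaching an oracle, and [4] pursues it among trees. This leaves open how far the best tree can be from the best product-bin partition.

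The known limits on MI estimation do not compare the two. McAllester and Stratos [7] bound the information that any method can certify. Bhatt *et al.* [8] study quantization of one variable. Hadar *et al.* [9] bound the information that trees retain for Gaussian and binary pairs.

The closest work is in communication complexity, where a product bin is a rectangle and a tree is a protocol [10]. Aho, Ullman and Yannakakis [11] and Yannakakis [12] showed that $m$ disjoint rectangles can be resolved with $O(\log^2m)$ bits. Lower bounds that match up to powers of $\log\log m$ are known for deterministic [13], randomized [14] and co-nondeterministic [15] protocols. Pabbaraju [16] recently removed those factors in the co-nondeterministic case, and hence in the deterministic one. When the rectangles tile the whole space, Anshu *et al.* [17] obtained the randomized bound $\log^{2-o(1)}m$.

These results concern the computation of a function on worst-case inputs. Retaining MI is a different task. The reference distribution must be the product of the marginals, and the tree gets credit for any dependence it finds, whether or not it identifies a rectangle.

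### A. Contribution and Organization

We prove that the quasi-polynomial overhead is necessary for retaining MI, with no loss in the order of the exponent (Theorem 2). The bound holds for trees with arbitrary measurable splits, chosen with knowledge of the distribution. It holds even if the tree is asked for only one percent of the information. As a consequence, one data-dependent product-bin estimate succeeds with $n$ samples on a density for which every scheme covered by the consistency theorem of [1] needs $n^{\Omega(\log n)}$ samples to control its approximation error. To our knowledge, the resulting $\Omega(\log^2m)$ bound for randomized protocols is new even in the worst case.

The construction borrows two ideas. Hiding a certificate at an address that is hard to compute is the cheat-sheet method of [18], [17]. Our test for a planted kernel vector follows the Fourier and polynomial approach to matrix rank in [19], [20]. We add a tree of linear systems of decreasing size, which removes the $\log\log m$ factors. We also add a hybrid argument showing that the entire planted structure is indistinguishable from independence.

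Section II fixes notation. Section III states the problem and recalls the upper bound. Section IV gives the construction and the main result, Section V the applications, and Section VI the remaining questions. The longer proofs are in the appendices.

## II. Preliminaries

Logarithms are natural. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. We write $P$ for the law of $(X,Y)$, $Q=P_X\times P_Y$, and $I=I(X;Y)=D(P\|Q)$. Total variation is $\|\mu-\nu\|=\sup_E|\mu(E)-\nu(E)|$.

### A. Product-Bin Partitions and Trees

A *bin* is a set $A\times B$ with $A\subset\mathbb R^p$ and $B\subset\mathbb R^q$ Borel. A *product-bin partition* is a finite partition into bins. A cell is *occupied* if its $P$-probability is positive.

A *tree* is a partition obtained from the whole space by repeated splits. A split replaces a cell $A\times B$ by two bins, dividing either $A$ or $B$ into two Borel sets.

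### B. Product Kernels

Let $\mathcal G$ be a finite set. A *product kernel* is a finite family of functions $a_\tau,b_\tau:\mathcal G\to[0,1]$ with
$$\sum_\tau a_\tau(x)b_\tau(y)=1\quad\text{for all }x,y.$$
It produces a random label $T$, equal to $\tau$ with probability $a_\tau(X)b_\tau(Y)$. The laws of $T$ under $P$ and $Q$ are $P_T$ and $Q_T$.

Our examples are laws on $\mathcal G\times\mathcal G$ with uniform marginals. To obtain a density on $[0,1]^2$, identify $\mathcal G$ with $|\mathcal G|$ equal subintervals of $[0,1]$. Then place $X$ and $Y$ uniformly and independently inside their intervals. This preserves $I$.

A partition of the square into bins $A_\tau\times B_\tau$ induces a product kernel, in which $a_\tau(x)$ is the fraction of interval $x$ lying in $A_\tau$, and likewise for $b_\tau$. Its cell probabilities are $P_T$ and $Q_T$. Bounds for product kernels therefore apply to all product-bin partitions of the square.

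### C. Two Elementary Inequalities

**LEMMA 1:** (Reverse Pinsker inequality [21]) If $\mu\le e^{s}\nu$ are probability measures and $s\ge1$, then $D(\mu\|\nu)\le2s\|\mu-\nu\|$.

*Proof:* By convexity, $u\log u\le s(1-e^{-s})^{-1}(u-1)_+$ on $[0,e^s]$. Put $u=d\mu/d\nu$ and integrate. □

**LEMMA 2:** If $F>0$, $\mathbb E[1/F]\le1$ and $t>1$, then $\mathbb P(F>e^t)\le\mathbb E[\log F]/(t-1)$.

*Proof:* Apply Markov's inequality to $\log F+1/F-1\ge0$. □

### D. Fourier Notation

A real function on $\mathbb F_2^N$ has the expansion $\varphi(z)=\sum_S\hat\varphi(S)(-1)^{\langle S,z\rangle}$. Put $\|\hat\varphi\|_1=\sum_S|\hat\varphi(S)|$. This norm is invariant under affine bijections, and it does not increase when coordinates are averaged out. For uniform $\xi$, the Cauchy–Schwarz inequality and Parseval's identity give
$$\varphi(z)=\mathbb E_\xi[\alpha(\xi)\beta(\xi+z)]\ \Longrightarrow\ \|\hat\varphi\|_1\le\|\alpha\|_\infty\|\beta\|_\infty.\tag{1}$$

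## III. The Information Retained by a Partition

Let $P_n$ be the empirical distribution of $n$ independent samples, and let $Q_n$ be the product of its marginals. For a product-bin partition $\pi$, the estimate of [1] and its population value are
$$\hat I_n(\pi)=\sum_{R\in\pi}P_n(R)\log\frac{P_n(R)}{Q_n(R)},\qquad D_\pi=\sum_{R\in\pi}P(R)\log\frac{P(R)}{Q(R)}.$$
The approximation error is $I-D_\pi\ge0$. Unoccupied cells contribute to neither sum, so we define
$$D_{\rm bin}(m)=\sup\{D_\pi:\ \pi\text{ has at most }m\text{ occupied cells}\}.$$
Define $D_{\rm tree}(m)$ in the same way over trees. Every bin satisfies $Q(R)\ge P(R)^2$, and therefore
$$D_{\rm tree}(m)\le D_{\rm bin}(m)\le\log m.\tag{2}$$

Trees gain little from having their unoccupied cells left uncounted.

**LEMMA 3:** Any $M\ge1$ cells of a tree are also cells of a tree with at most $5M-2$ cells in total.

*Proof:* Two splits isolate the deepest node containing all $M$ cells and create at most two other cells. If $M=1$, this finishes the proof. Otherwise the children of that node contain $M_1,M_2\ge1$ of the given cells. Induction gives at most $2+(5M_1-2)+(5M_2-2)$ cells. □

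The upper bound is Yannakakis's protocol [12], restated for partitions.

**THEOREM 1:** For every $P$ and $m$,
$$D_{\rm tree}\big(3(m+1)^{\lceil\log_2m\rceil}\big)\ge D_{\rm bin}(m).$$

*Proof:* By the log-sum inequality, it suffices to build a tree in which each of $m$ given disjoint bins is a union of cells. Suppose that the current node meets $s$ of the bins. If $s\le1$, three cells suffice.

Otherwise, note that two disjoint bins have disjoint $X$-sides or disjoint $Y$-sides. Call a bin *of the first type* if its $X$-side is disjoint from those of at least $(s-1)/2$ others. Every other bin has the corresponding property for $Y$-sides. Split off the $X$-sides of the bins of the first type one at a time. From what remains, split off the $Y$-sides of the other bins.

This leaves $s$ pieces, each meeting at most $\lceil s/2\rceil$ bins, and one piece meeting none. The recursion ends after at most $\lceil\log_2m\rceil$ rounds. □

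## IV. Optimality of the Quasi-Polynomial Bound

### A. The Distribution

Call $w\in\mathbb F_2^r$ *admissible* if its first coordinate is $1$, and let $e_1$ be the first unit vector. For admissible $w$, define
$$E_0(w)=\{Z\in\mathbb F_2^{r\times r}:Zw=0\},\qquad E_1(w)=\{Z\in\mathbb F_2^{r\times r}:Z^{\mathsf T}w=e_1\}.$$
Both are affine subspaces of codimension $r$. For all admissible $w,w'$,
$$E_0(w)\cap E_1(w')=\emptyset,\tag{3}$$
because $w'^{\mathsf T}Zw$ equals $0$ on the first set and $1$ on the second.

Let $k$ be a large integer, and put
$$\ell=\lfloor k^{1/3}\rfloor,\qquad r_j=\Big\lfloor\frac{k}{40j^2}\Big\rfloor,\qquad K=\sum_{j=1}^\ell r_j,\qquad L=k-2K.$$
Then $K\le k/20$ and $L\ge0.9k$. Also $r_j\ge k/(80j^2)\ge k^{1/3}/80$ for $j\le\ell$.

Take a complete binary tree of depth $\ell$, whose nodes at level $j$ are the strings in $\{0,1\}^{j-1}$. An element $z$ of the vector space $\mathcal G$ consists of:

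- a matrix $z_u\in\mathbb F_2^{r_j\times r_j}$ for each node $u$ at level $j\le\ell$;
- a vector $z_v\in\mathbb F_2^L$ for each leaf $v\in\{0,1\}^\ell$, the leaves forming level $\ell+1$.

A *key* is a sequence $w=(w_1,\dots,w_\ell)$ of admissible vectors $w_j\in\mathbb F_2^{r_j}$. Let $\bar w\in\mathbb F_2^L$ be their concatenation, padded with zeros. For a leaf $v$, let $u_j=(v_1,\dots,v_{j-1})$ be its ancestor at level $j$. Define
$$E(v,w)=\{z:\ z_{u_j}\in E_{v_j}(w_j)\text{ for all }j\le\ell,\ \ z_v=\bar w\}.\tag{4}$$

There are $2^\ell\prod_j2^{r_j-1}=2^K$ such sets, each an affine subspace of codimension $K+L$. They are pairwise disjoint. For different leaves, apply (3) at the node where the two paths separate. For the same leaf, different keys prescribe different values of $z_v$. Their union $E$ therefore has density $2^{-L}$ in $\mathcal G$.

Let $P$ be uniform on $\{(x,y):x+y\in E\}$. Its marginals are uniform, and
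$$\frac{dP}{dQ}(x,y)=2^L\,\mathbb 1\{x+y\in E\},\qquad I=L\log2.\tag{5}$$

Write $E(v,w)=z_0+H$ with $H$ a linear subspace. Then $\{x+y\in E(v,w)\}$ is the disjoint union of the bins $A\times(A+z_0)$, where $A$ ranges over the $2^{K+L}$ cosets of $H$. Hence the support of $P$ is a disjoint union of $2^{2K+L}=2^k$ equiprobable bins. We call them the *support bins*.

### B. Indistinguishability from Independence

For $b\in\{0,1\}$, let $\nu_b$ be the law of a uniform element of $E_b(w)$, where $w$ is a uniform admissible vector. A bounded test of small Fourier norm cannot detect this planted constraint.

**LEMMA 4:** If $\varphi:\mathbb F_2^{r\times r}\to[0,1]$ and $\|\hat\varphi\|_1\le2^{r^2/32}$, then
$$|\mathbb E_{\nu_b}\varphi-\mathbb E_{\rm unif}\,\varphi|\le2^{12-r/4},\qquad b=0,1.$$

(The proof is in Appendix I.)

A partition with $e^{\epsilon k^2}$ cells can examine some of the small matrices completely. It cannot tell which ones lie on the planted path, because the number of candidates doubles at each level while their sizes decrease only polynomially. The next result makes this precise.

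**PROPOSITION 1:** Let $P$ be as in (5), with $k$ large. For any product kernel, let $J=I_Q(T;X,Y)$ be the information in its label under $Q$. Then
$$\|P_T-Q_T\|\le CJ/k^2+Ce^{-ck^{1/3}}.\tag{6}$$
If the kernel has at most $M$ labels, where $M\ge2^k$, then
$$\|P_T-Q_T\|\le C\exp\{-c(k^2/\log M)^{1/4}\}.\tag{7}$$

(The proof is in Appendix II.)

### C. The Result

**THEOREM 2:** For every sufficiently large $m=2^k$, there is a piecewise constant density on $[0,1]^2$, with uniform marginals and $I\ge0.9\log m$, that has the following properties.

- **(a)** Some product-bin partition with $m$ occupied cells, each of probability $1/m$, has $D_\pi=I$.
- **(b)** Let $M\ge m$. If $\pi$ is a tree with at most $M$ occupied cells, or any product-bin partition with at most $M$ cells in total, then
$$D_\pi\le C\,I\,\exp\Big\{-c\Big(\frac{\log^2m}{\log M}\Big)^{1/4}\Big\}.\tag{8}$$

*Proof:* Carry the law (5) to the square as in Section II-B. For (a), take the support bins and divide their complement into bins in any way. The likelihood ratio is constant on every cell, so $D_\pi=I$.

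For (b), Lemma 3 reduces both cases to a partition with at most $5M$ cells. Apply (7) to its kernel. Since $P_T\le e^IQ_T$, Lemma 1 gives (8). □

**COROLLARY 1:** Fix $\epsilon\in(0,1]$. Let $M_\epsilon(m)$ be the least $M$ such that $D_{\rm tree}(M)\ge\epsilon D_{\rm bin}(m)$ for every distribution. Then
$$\log M_\epsilon(m)=\Theta(\log^2m)\qquad(m\to\infty).$$

*Proof:* Theorem 1 gives the upper bound. For the lower bound, apply Theorem 2 with the largest power of two not exceeding $m$. □

*Remark 1:* By (2), the support bins retain at least nine tenths of what $m$ bins could retain for any distribution. By (8), trees with $\log M\le\log^2m/(\log\log m)^5$ retain $o(1)$ nats. Averaging $D_\pi$ over a forest of such trees obeys the same bound.

## V. Applications

### A. Sample Size of Data-Dependent Schemes

The gap persists when the bins must be learned from data. The space $\mathcal G$ has dimension $N\le2^{\ell+1}k^2=m^{o(1)}$. Identify its elements with the first $N$ binary digits of a point of $[0,1]$. Let $\mathcal S$ be the class of nonempty sets defined by at most $k$ parity equations in these digits.

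Consider the following scheme. Among all families of at most $m$ disjoint bins that have sides in $\mathcal S$ and cover the sample, choose one maximizing $\hat I_n$. Complete it to a product-bin partition $\pi_n$. The added cells contain no sample points and do not affect the estimate. The scheme uses only $k$ and $N$.

**THEOREM 3:** For the density of Theorem 2, the following hold.

- **(a)** If $n\ge mNk^{10}=m^{1+o(1)}$, then with probability at least $1-1/m$ this scheme satisfies
$$|\hat I_n(\pi_n)-I|+|D_{\pi_n}-I|\le C/\log m.$$
- **(b)** For each $\epsilon>0$ there is $c_\epsilon>0$ such that the following holds for large $m$ and all $n\le m^{c_\epsilon\log m}$. Every product-bin scheme with at most $n^2$ cells has approximation error at least $(1-\epsilon)I$, for every sample.

Condition c.4 of [1, Theorem 3] places sample points in every cell and so allows at most $n$ cells. Part (b) therefore covers every scheme to which that theorem applies.

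*Proof:* Part (b) is (8) with $M=\max(m,n^2)$.

For (a), we have $|\mathcal S|\le2^{(N+1)k}$. By Bernstein's inequality and a union bound, outside an event of probability $2|\mathcal S|^2e^{-nk^{-8}/(3m)}\le1/m$,
$$|P_n(R)-P(R)|\le k^{-4}\max\{P(R),1/m\}\tag{9}$$
for every bin $R$ with sides in $\mathcal S$. The class $\mathcal S$ contains $[0,1]$, and its members have length at least $1/m$. Thus (9) also gives $|\log(Q_n(R)/Q(R))|\le4k^{-4}$, and $Q(R)\ge m^{-2}$.

For a family $\mathcal R$ considered by the scheme, put $D(\mathcal R)=\sum_{R\in\mathcal R}P(R)\log(P(R)/Q(R))$. We compare this with $\hat I_n(\mathcal R)$ term by term.

- If $P(R)\ge k^{-2}/m$, then $P_n(R)$ has relative error at most $k^{-2}$, and the logarithm is $O(k)$ in absolute value. These bins contribute a total error $O(1/k)$.
- Otherwise $P(R)$ and $P_n(R)$ are at most $2k^{-2}/m$. The bin contributes $O(1/(km))$ to either sum.

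Hence $|\hat I_n(\mathcal R)-D(\mathcal R)|\le C/k$ for all these families.

By (5), $D(\mathcal R)\le I$. The support bins form an eligible family almost surely, and they attain $I$. The chosen family therefore has both $\hat I_n(\mathcal R)$ and $D(\mathcal R)$ within $C/k$ of $I$. Its complement has probability $\rho\le2k^{-4}$ by (9). The log-sum inequality gives $I\ge D_{\pi_n}\ge D(\mathcal R)+\rho\log\rho$, which proves (a). □

### B. Partitions Without Empty Cells

By Theorem 2(b), the support bins cannot be completed to a partition with few cells in total. Empty cells are nevertheless not the only source of the gap.

**THEOREM 4:** For infinitely many $m$, there is a piecewise constant density on $[0,1]^2$, bounded below by $1/2$, with uniform marginals and $I\ge\frac17\log m$, that has the following properties.

- **(a)** Some product-bin partition, all of whose cells have probability at least $1/m$, has $D_\pi=I$.
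- **(b)** For every $M\ge m$,
$$D_{\rm tree}(M)\le C\,I\,\Big(\frac{\log M}{\log^{3/2}m}\Big)^{1/2}.$$

(The proof is in Appendix III.)

Here a tree needs $m^{\Omega(\sqrt{\log m})}$ cells to retain a fixed fraction of what a partition with at most $m$ cells in total retains.

### C. Clique Versus Independent Set

In this problem [12], a graph on $m$ vertices is known to two parties. One holds a clique, the other holds an independent set, and they must decide whether the two sets meet.

**COROLLARY 2:** The maximum over $m$-vertex graphs of the public-coin communication complexity of this problem, with error $1/3$, is $\Theta(\log^2m)$.

*Proof:* The upper bound is in [12]. For the lower bound, take the $2^k$ support bins as vertices, and join two when their $X$-sides meet. The bins whose $X$-side contains $x$ form a clique. Those whose $Y$-side contains $y$ form an independent set. The two sets meet exactly when $x+y\in E$.

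This event has probability $1$ under $P$ and $2^{-L}$ under $Q$. Some choice of the coins in a $b$-bit protocol thus gives a tree with $\|P_T-Q_T\|\ge1/3-2^{-L}$ and $J\le(b+1)\log2$. By (6), $b\ge ck^2$. □

The matrix $\mathbb 1\{x+y\in E\}$ has real rank at most $2^k$. Its randomized complexity is therefore $\Omega(\log^2\mathrm{rank})$.

## VI. Discussion and Future Work

The worst-case price of tree structure is $m^{\Theta(\log m)}$ cells, already for two scalar variables with uniform marginals. An oracle inequality among trees therefore does not give one among product-bin partitions, even if a polynomial increase in size and a constant-factor loss of information are allowed.

The distributions used here are algebraic, and the constants make the results asymptotic. They do not show that trees perform poorly on smooth, low-dimensional data. The scheme of Section V-A is also not claimed to be computationally efficient.

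One exponent remains undetermined. When empty cells are counted, Theorems 1 and 4 place the required $\log M$ between the orders $\log^{3/2}m$ and $\log^2m$. We have not closed this gap. It would also be useful to identify natural classes of distributions for which polynomial overhead suffices.

## Appendix I: Proof of Lemma 4

We may assume $r\ge48$, since otherwise the bound is trivial.

### A. Interpolation at Geometric Nodes

Let $g$ be a polynomial of degree at most $d$, and put $t_a=2^{d+a}$. Then
$$\max_{0\le t\le2^d}|g(t)|\le10\max_{0\le a\le d}|g(t_a)|.\tag{10}$$
Indeed, on $[0,2^d]$ the Lagrange basis polynomial of $t_a$ is bounded in absolute value by
$$\prod_{b\ne a}\frac{t_b}{|t_b-t_a|}\le\prod_{i\ge1}(1-2^{-i})^{-1}\prod_{i=1}^a(2^i-1)^{-1}.$$
The first product on the right is less than $4$. The second sums over $a\ge0$ to less than $2.5$.

### B. A Planted Kernel

Let $s\in\{r-1,r\}$ and $d=\lfloor s/4\rfloor$. Let $\psi:\mathbb F_2^{r\times s}\to[0,1]$ satisfy $\|\hat\psi\|_1\le2^{r^2/32}$. Choose a uniform $i$-dimensional subspace $U\subset\mathbb F_2^s$, and then a uniform matrix $Z$ vanishing on $U$. Put $F(i)=\mathbb E\psi(Z)\in[0,1]$.

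Given $U$, the character indexed by a matrix $S$ has mean $1$ if all rows of $S$ lie in $U$, and mean $0$ otherwise. Hence
$$F(i)=\sum_S\hat\psi(S)\prod_{a=0}^{\operatorname{rank}S-1}\frac{2^i-2^a}{2^s-2^a}.$$
Each product lies between $0$ and $2^{-(s-i)\operatorname{rank}S}$, and it vanishes if $\operatorname{rank}S>i$.

The terms of rank at most $d$ sum to $g(2^i)$, for a polynomial $g$ of degree at most $d$. We have $F(0)=g(1)$ and $F(1)=g(2)$. For $i\le2d$,
$$|F(i)-g(2^i)|\le2^{r^2/32}\,2^{-s(d+1)/2}\le2^{r^2/32-s^2/8}\le1.$$
Thus $|g(t_a)|\le2$ for $0\le a\le d$, and (10) gives $|g(0)|\le20$.

The polynomial $g_1(t)=(g(t)-g(0))/t$ is bounded by $22\cdot2^{-d}$ at the nodes. By (10), it is bounded by $220\cdot2^{-d}$ on $[0,2^d]$. Since $d\ge r/4-1$,
$$|F(1)-F(0)|=|2g_1(2)-g_1(1)|\le1320\cdot2^{-r/4}.\tag{11}$$

### C. Restriction to Admissible Vectors

For $w\ne0$, put $\Delta(w)=\mathbb E[\varphi(Z)\mid Zw=0]-\mathbb E\varphi(Z)$, with $Z$ uniform.

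Applied to $\varphi$, (11) bounds the absolute value of the average of $\Delta$ over all nonzero $w$. Applied to $\varphi$ with its first column averaged out, it gives the same bound for the average over nonzero $w$ with first coordinate $0$.

More than half of the nonzero vectors are admissible. The average of $\Delta$ over them is therefore at most $3\cdot1320\cdot2^{-r/4}<2^{12-r/4}$ in absolute value. This proves the case $b=0$.

The affine bijection $Z\mapsto Z^{\mathsf T}+e_1e_1^{\mathsf T}$ maps $E_1(w)$ onto $E_0(w)$, which proves the case $b=1$. □

## Appendix II: Proof of Proposition 1

### A. The Hybrid Distributions

For $0\le j\le\ell+1$, define a law $\mathbb P_j$ as follows. Choose a leaf $V$, a key $w$ and $X\in\mathcal G$ uniformly and independently. Choose $Z$ independently of $X$, uniformly subject to those constraints of $E(V,w)$ that lie at levels at most $j$. Put $Y=X+Z$, and draw $T$ from the kernel.

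Under $\mathbb P_0$, the pair $(X,Y)$ has law $Q$ and is independent of $V$. Under $\mathbb P_{\ell+1}$, it has law $P$.

Write $x_{<j}$ for all coordinates of $x$ at levels below $j$. For a node $u$ at level $j\le\ell+1$, define
$$f_u(\tau,x)=\frac{\mathbb E_Q[a_\tau(X)\mid X_{<j}=x_{<j},\,X_u=x_u]}{\mathbb E_Q[a_\tau(X)\mid X_{<j}=x_{<j}]},$$
with $0/0=1$. Define $g_u(\tau,y)$ from $b_\tau$ in the same way.

Under $Q$, the function $f_u$ is the conditional density of $X_u$ given $(T,X_{<j},Y_{<j})$, relative to the uniform law. In particular, $\mathbb E_Q[1/f_u]\le1$. The variables $X_u$ are independent, so
$$\sum_{u\text{ at level }j}\mathbb E_Q\log f_u=\sum_{u\text{ at level }j}I_Q(T;X_u\mid X_{<j},Y_{<j})\le J.\tag{12}$$
The same holds for $g_u$.

For $j\le\ell$, let $u_j$ be the ancestor of $V$ at level $j$, and put
$$t_j=\frac{r_j^2\log2}{64},\qquad\eta_j=2^{12-r_j/4},\qquad\gamma_j=\mathbb P_0(f_{u_j}>e^{t_j})+\mathbb P_0(g_{u_j}>e^{t_j}).$$
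Let $\eta=\sum_j\eta_j$ and $\gamma=\sum_j\gamma_j$.

Let $G_j$ be the indicator that $f_{u_i}\le e^{t_i}$ and $g_{u_i}\le e^{t_i}$ for all $i\le j$, with $G_0=1$. It factors as $G_j^X(V,T,X)\,G_j^Y(V,T,Y)$. Call a $[0,1]$-valued function *one-sided* if it depends only on $(V,T,X)$ or only on $(V,T,Y)$.

### B. Planting One Level

We claim that, for every one-sided $h$ and $1\le j\le\ell$,
$$\big|\mathbb E_j[G_jh]-\mathbb E_{j-1}[G_jh]\big|\le\eta_j.\tag{13}$$
Suppose that $h$ depends on $(V,T,X)$. The other case is symmetric.

The triple $(V,X_{<j},Y_{<j})$ has the same law under $\mathbb P_{j-1}$ and $\mathbb P_j$. Fix its value $(v,x_{<j},y_{<j})$, and write $u=u_j$. Under both conditional laws, $(X_u,Y_u)=(\xi,\xi+Z_u)$ with $\xi$ uniform and independent of $Z_u$. All other unfixed coordinates of $X$ and $Y$ are independent and uniform. The matrix $Z_u$ is uniform under $\mathbb P_{j-1}$ and has law $\nu_{v_j}$ under $\mathbb P_j$.

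Define
$$\alpha_\tau(\xi)=\mathbb E_Q\big[a_\tau(X)\,(G_j^Xh)(v,\tau,X)\mid x_{<j},X_u=\xi\big],$$
$$\beta_\tau(\zeta)=\mathbb E_Q\big[b_\tau(Y)\,G_j^Y(v,\tau,Y)\mid y_{<j},Y_u=\zeta\big].$$
Under either law, the conditional mean of $G_jh$ given $Z_u=z$ is
$$\varphi(z)=\sum_\tau\mathbb E_\xi[\alpha_\tau(\xi)\beta_\tau(\xi+z)]\in[0,1].$$
By the definition of $G_j$,
$$\alpha_\tau\le e^{t_j}\,\mathbb E_Q[a_\tau\mid x_{<j}],\qquad\beta_\tau\le e^{t_j}\,\mathbb E_Q[b_\tau\mid y_{<j}].$$
The products of these two conditional means sum to $1$ over $\tau$. Hence (1) gives $\|\hat\varphi\|_1\le e^{2t_j}=2^{r_j^2/32}$. Lemma 4 now proves (13).

### C. Planting the Whole Path

Since $G_j\le G_{j-1}$, iterating (13) gives, for every one-sided $h$ and $j\le\ell$,
$$\mathbb E_j[G_jh]\le\mathbb E_0h+\eta.\tag{14}$$
The indicators of $\{f_{u_j}>e^{t_j}\}$ and $\{g_{u_j}>e^{t_j}\}$ are one-sided. Use (13) with $h=1$, and then (14) at level $j-1$ for these two indicators:
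$$\mathbb E_jG_j\ge\mathbb E_{j-1}G_j-\eta_j\ge\mathbb E_{j-1}G_{j-1}-\gamma_j-2\eta-\eta_j.$$
Thus $1-\mathbb E_\ell G_\ell\le\gamma+(2\ell+1)\eta$. Together with (14), this shows that every one-sided $h$ satisfies
$$\mathbb E_\ell h\le\mathbb E_0h+\delta,\qquad\delta=\gamma+(2\ell+2)\eta.\tag{15}$$

### D. Writing the Key at the Leaf

Condition on $V$, $w$, $X_{\le\ell}$ and $Y_{\le\ell}$, whose joint law is the same under $\mathbb P_\ell$ and $\mathbb P_{\ell+1}$. For a label $\tau$, regard $f_V$ and $g_V$ as functions of the leaf coordinate. Put
$$\sigma^X=\mathbb E_\xi(1-f_V(\xi))_+,\qquad\sigma^Y=\mathbb E_\xi(1-g_V(\xi))_+.$$
These are one-sided functions.

Passing from $\mathbb P_\ell$ to $\mathbb P_{\ell+1}$ multiplies the conditional probability of $\tau$ by
$$\mathbb E_\xi[f_V(\xi)g_V(\xi+\bar w)]\ge1-\sigma^X-\sigma^Y.$$
Here we used $fg\ge1-(1-f)_+-(1-g)_+$ for $f,g\ge0$. The two laws of $T$ are therefore within $\mathbb E_\ell[\sigma^X+\sigma^Y]$ in total variation.

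By Pinsker's inequality, Jensen's inequality and (12) at the leaves, each of $\mathbb E_0\sigma^X$ and $\mathbb E_0\sigma^Y$ is at most $(2^{-\ell}J/2)^{1/2}$. Apply (15) to $\sigma^X$, to $\sigma^Y$, and to indicators of sets of labels. This gives
$$\|P_T-Q_T\|\le3\delta+(2^{1-\ell}J)^{1/2}.$$
Both (6) and (7) are trivial if $J>k^2$, because $J\le\log M$. Otherwise, our choice of $\ell$ and $r_j$ yields
$$\|P_T-Q_T\|\le3\gamma+Ce^{-ck^{1/3}}.\tag{16}$$

### E. Final Argument

We have $t_j\ge\max\{2,c_1k^2/j^4\}$ for an absolute constant $c_1>0$. Under $\mathbb P_0$, the node $u_j$ is uniform among $2^{j-1}$ nodes and independent of $(T,X,Y)$. Lemma 2 and (12) give
$$\gamma_j\le\frac{2\cdot2^{-(j-1)}J}{t_j-1}\le C\,2^{-j}j^4\,\frac J{k^2}.\tag{17}$$
Summing over $j$ in (16) proves (6).

Now suppose that there are at most $M$ labels. If $f_u>e^{t_j}$, then $\mathbb E_Q[a_\tau\mid X_{<j}]<e^{-t_j}$. For each $\tau$, the $Q$-probability that this occurs and $T=\tau$ is at most $e^{-t_j}$. The same holds for $g_u$, so
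$$\gamma_j\le2Me^{-t_j}.\tag{18}$$

Put $\lambda=(k^2/\log M)^{1/4}$. We may assume $\lambda\ge1$, and $M\ge2^k$ gives $\lambda\le2k^{1/4}$. For $j\le(c_1/2)^{1/4}\lambda$, we have $t_j\ge2\log M$, so (18) gives $\gamma_j\le2^{1-k}$. By (17), the remaining $\gamma_j$ sum to at most $Ce^{-c\lambda}$. Substitution in (16) proves (7). □

## Appendix III: Proof of Theorem 4

In this appendix, $P$, $Q$ and $I=L\log2$ refer to (5). The required law on $\mathcal G^k\times\mathcal G^k$ is
$$P^\star=\tfrac12P^{\otimes k}+\tfrac12Q^{\otimes k},\qquad m=2^{3k^2+1}.$$
Its marginals are uniform. Its likelihood ratio is $(1+2^{kL})/2$ on the support of $P^{\otimes k}$ and $1/2$ elsewhere. For large $k$, its MI therefore satisfies
$$I^\star\ge\tfrac12kI-\log2\ge\tfrac17\log m.$$

### A. A Partition Retaining All the Information

Given $(x,y)\in\mathcal G\times\mathcal G$, walk down from the root. At node $u$, take branch $0$ if $x_u+y_u\in E_0(w)$ for some admissible $w$, and branch $1$ otherwise.

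Recording $x_u$ and $y_u$ at every visited node, including the leaf, partitions $\mathcal G\times\mathcal G$ into bins. Each has $Q$-probability $2^{-2\sum_jr_j^2-2L}\ge2^{-k^2}$. If $x+y\in E(v,w)$, then (3) shows that the walk ends at $v$. Each of these bins thus lies inside or outside the support of $P$. Call those outside *null bins*.

For $k$ copies, we stop at the first failure, as in [13]. Record the support bin of each copy until the first copy outside the support of $P$, if there is one. Record the null bin of that copy and ignore the later copies.

This defines a product-bin partition. A support bin has $Q$-probability at least $2^{-2k}$, so every cell has $P^\star$-probability at least $\frac12\,2^{-3k^2}=1/m$. The likelihood ratio is constant on each cell, which proves (a).

### B. Trees Acting on One Copy

A *soft tree* is a finite binary tree with functions $a_\tau,b_\tau:\mathcal G\to[0,1]$ at its nodes. Both equal $1$ at the root. At each internal node, one of the two functions is divided additively between the children and the other is inherited.

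Given $(x,y)$, a random path reaches $\tau$ with probability $a_\tau(x)b_\tau(y)$. Its leaf $T$ is the label of a product kernel. The next lemma uses a truncation argument in the spirit of [14].

**LEMMA 5:** For a soft tree of depth at most $k^4$, put $S=I_P(T;X|Y)+I_P(T;Y|X)$. Then
$$I-I_P(X;Y|T)\le C\,I\,\sqrt{S+k}\,/k.$$

*Proof:* Under $Q$, the variables $X$ and $Y$ remain independent given $T$. Expanding the logarithms gives
$$I-I_P(X;Y|T)=D(P_{XT}\|Q_{XT})+D(P_{YT}\|Q_{YT})-D(P_T\|Q_T).\tag{19}$$
We first show that every soft tree of depth at most $k^4+1$ satisfies
$$\|P_T-Q_T\|\le C\sqrt{S+k}\,/k.\tag{20}$$

Put $f_\tau=a_\tau/\mathbb E_Qa_\tau$ and $g_\tau=b_\tau/\mathbb E_Qb_\tau$, discarding unreachable nodes. Since $I_P(T;X,Y)=S+I-I_P(X;Y|T)$,
$$\mathbb E_P\log\big(f_T(X)g_T(Y)\big)=I_P(T;X,Y)+D(P_T\|Q_T)\le S+2I.$$

For fixed $(x,y)$, the process $1/f_\tau(x)$ is a supermartingale along the path, starting at $1$. Indeed, at a split of $a_\tau$ its next value has mean at most $\sum_{\tau'}\mathbb E_Qa_{\tau'}/a_\tau(x)=1/f_\tau(x)$, the sum being over the children. By Jensen's inequality, $\log f_\tau(x)$ is a submartingale. The same holds for $g$.

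Stop each process when it first exceeds $e^t$. Lemma 2 and optional stopping give
$$P\big(f\text{ or }g\text{ exceeds }e^t\text{ along the path}\big)\le\frac{S+2I}{t-1}.\tag{21}$$

Let $T'$ be the last node before the first exceedance, with $T'=T$ if there is none. At a given node, only the function being split can produce an exceedance at the next step. The probability of $T'=\tau$ thus factors into a function of $x$ and a function of $y$, so $T'$ is the label of a product kernel.

That probability is at most $e^{2t}\,\mathbb E_Qa_\tau\,\mathbb E_Qb_\tau$. The numbers $\mathbb E_Qa_\tau\,\mathbb E_Qb_\tau$ sum to at most $k^4+2$ over all nodes. Consequently,
$$I_Q(T';X,Y)\le2t+\log(k^4+2).$$
For a set $\mathcal E$ of leaves, $\{T'\in\mathcal E\}\subset\{T\in\mathcal E\}$, and the difference of these events lies in the event of (21). Applying (6) to $T'$ gives
$$P_T(\mathcal E)-Q_T(\mathcal E)\le\frac{S+2I}{t-1}+C\,\frac{t+\log k}{k^2}+Ce^{-ck^{1/3}}.$$
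Taking $t=k\sqrt{S+k}$ proves (20).

Now split each leaf $\tau$ once more, according to whether $P_{XT}(x,\tau)>Q_{XT}(x,\tau)$. This increases $S$ by at most $\log2$. The new label has total variation $\|P_{XT}-Q_{XT}\|$, so (20) bounds that distance as well. Since $P_{XT}\le e^IQ_{XT}$, Lemma 1 gives
$$D(P_{XT}\|Q_{XT})\le CI\sqrt{S+k}\,/k.$$
The same holds for $Y$, and (19) finishes the proof. □

### C. Summing Over the Copies

Let $\pi$ be a tree with at most $M$ occupied cells. We may assume $\log M\le k^3$, since otherwise (b) is trivial. By Lemma 3, we may take $\pi$ to have at most $5M$ cells.

A tree with $M'$ cells has a refinement that is a tree of depth $O(\log M')$ [10, Lemma 2.8]. Pass to this refinement, which can only increase $D_\pi$. It induces a soft tree on $\mathcal G^k\times\mathcal G^k$, of depth at most $k^4$, whose label satisfies $H(T)\le C\log M$.

By convexity of divergence, $D_\pi(P^\star)\le\frac12D_\pi(P^{\otimes k})$. From here on, all information quantities are computed under $P^{\otimes k}$. Identity (19) for $k$ copies and data processing give
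$$D_\pi(P^{\otimes k})\le kI-I(X;Y|T).$$

Write $(X^i,Y^i)$ for copy $i$. We use the standard conditioning $U_i=(X^{<i},Y^{>i})$ [22], which is independent of that copy. Given $U_i$, the variables $X^{>i}$, $Y^{<i}$ and $(X^i,Y^i)$ are independent. Averaging $a_\tau$ over $X^{>i}$ and $b_\tau$ over $Y^{<i}$ therefore gives a soft tree acting on copy $i$. Let $S_i(U_i)$ be its value of $S$.

The chain rule gives
$$I(X;Y|T)=\sum_iI(X^i;Y|T,X^{<i})\ge\sum_iI(X^i;Y^i|T,U_i).$$
By independence of the copies, it also gives
$$I(T;X|Y)=\sum_iI(T,Y^{<i};X^i|Y^i,U_i)\ge\sum_iI(T;X^i|Y^i,U_i).$$
The symmetric inequality holds for $I(T;Y|X)$, with the copies taken in reverse order. Hence $\sum_i\mathbb ES_i\le2H(T)\le C\log M$.

Lemma 5 and Jensen's inequality now yield
$$D_\pi(P^{\otimes k})\le\frac{CI}{k}\sum_{i=1}^k\mathbb E\sqrt{S_i+k}\le C\,kI\,\Big(\frac{\log M}{k^3}+\frac1k\Big)^{1/2}.$$
Since $\log M\ge\log m\ge k^2$, the term $1/k$ can be absorbed. Finally, $kI\le CI^\star$ and $k^3\ge c\log^{3/2}m$, which proves (b). □

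## References

[1] J. Silva and S. S. Narayanan, "Non-product data-dependent partitions for mutual information estimation: Strong consistency and applications," *IEEE Trans. Signal Process.*, vol. 58, 2010.

[2] G. A. Darbellay and I. Vajda, "Estimation of the information by an adaptive partitioning of the observation space," *IEEE Trans. Inf. Theory*, vol. 45, 1999.

[3] M. P. Gessaman, "A consistent nonparametric multivariate density estimator based on statistically equivalent blocks," *Ann. Math. Statist.*, vol. 41, 1970.

[4] J. Silva and S. S. Narayanan, "A near-optimal (minimax) tree-structured partition for mutual information estimation," in *Proc. IEEE ISIT*, 2010.

[5] Y. A. Reshef, D. N. Reshef, H. K. Finucane, P. C. Sabeti, and M. Mitzenmacher, "Measuring dependence powerfully and equitably," *J. Mach. Learn. Res.*, vol. 17, 2016.

[6] A. Marx, L. Yang, and M. van Leeuwen, "Estimating conditional mutual information for discrete-continuous mixtures using multi-dimensional adaptive histograms," in *Proc. SIAM SDM*, 2021.

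[7] D. McAllester and K. Stratos, "Formal limitations on the measurement of mutual information," in *Proc. AISTATS*, 2020.

[8] A. Bhatt, B. Nazer, O. Ordentlich, and Y. Polyanskiy, "Information-distilling quantizers," *IEEE Trans. Inf. Theory*, vol. 67, 2021.

[9] U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz, "Communication complexity of estimating correlations," in *Proc. STOC*, 2019.

[10] E. Kushilevitz and N. Nisan, *Communication Complexity*. Cambridge University Press, 1997.

[11] A. V. Aho, J. D. Ullman, and M. Yannakakis, "On notions of information transfer in VLSI circuits," in *Proc. STOC*, 1983.

[12] M. Yannakakis, "Expressing combinatorial optimization problems by linear programs," *J. Comput. Syst. Sci.*, vol. 43, 1991.

[13] M. Göös, T. Pitassi, and T. Watson, "Deterministic communication vs. partition number," in *Proc. FOCS*, 2015.

[14] M. Göös, T. S. Jayram, T. Pitassi, and T. Watson, "Randomized communication vs. partition number," in *Proc. ICALP*, 2017.

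[15] K. Balodis, S. Ben-David, M. Göös, S. Jain, and R. Kothari, "Unambiguous DNFs and Alon–Saks–Seymour," in *Proc. FOCS*, 2021.

[16] C. Pabbaraju, "Optimal unambiguous DNFs and Alon–Saks–Seymour," preprint, 2026.

[17] A. Anshu, A. Belovs, S. Ben-David, M. Göös, R. Jain, R. Kothari, T. Lee, and M. Santha, "Separations in communication complexity using cheat sheets and information complexity," in *Proc. FOCS*, 2016.

[18] S. Aaronson, S. Ben-David, and R. Kothari, "Separations in query complexity using cheat sheets," in *Proc. STOC*, 2016.

[19] X. Sun and C. Wang, "Randomized communication complexity for linear algebra problems over finite fields," in *Proc. STACS*, 2012.

[20] A. A. Sherstov and A. A. Storozhenko, "The communication complexity of approximating matrix rank," in *Proc. FOCS*, 2024.

[21] S. Verdú, "Total variation distance and the distribution of relative information," in *Proc. Information Theory and Applications Workshop*, 2014.

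[22] M. Braverman and A. Rao, "Information equals amortized communication," *IEEE Trans. Inf. Theory*, vol. 60, 2014.
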